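# Growth of the dimension and strong consistency of AIC and $C_p$ in canonical correlation analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.**
We study the estimation by AIC and $C_p$ of the number $j_*$ of nonzero canonical correlations between $p$ and $q$ normal variables, when one data set is enlarged step by step. The sample size is $n+1$, $q$ is fixed, and $p=p_n$ is nondecreasing with $\limsup p_n/n<1$. The criteria are known to be inconsistent for fixed $p$, but weakly consistent when $p$ grows arbitrarily slowly. Assuming $j_*<q$ and a lower bound on the smallest nonzero canonical correlation, we give a necessary and sufficient condition on $p_n$ for strong consistency. To first order, the critical sequences are $2(1-\log2)^{-1}\log\log n$ and $c_0n-s_0\sqrt{2n\log\log n}$, with explicit constants $c_0$ and $s_0$. Along these sequences the lower bound holds automatically. A series test for an arbitrary penalty is obtained under the corresponding assumptions.

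*AMS 2020 Mathematics Subject Classification.* 62H20, 62H12, 60F15.

*Key words and phrases.* AIC, Canonical correlation analysis, $C_p$, Dimensionality, Integral test, Law of the iterated logarithm, Strong consistency.

## §1. Introduction

This paper deals with the criteria AIC and $C_p$ introduced by Fujikoshi and Veitch (1979) for the dimensionality in CCA (canonical correlation analysis) between $p$ and $q\ (\le p)$ normal variables. For fixed $p$ and $q$, both overestimate with positive limiting probability. Fujikoshi (2017) showed that this probability tends to zero when $q$ is fixed, $p\to\infty$ and $p/n\to c\in[0,c_0)$. Here $c_0\approx0.797$ for AIC and $c_0=1/2$ for $C_p$.

That theorem allows $c=0$, and so $p$ may grow as slowly as we please. It concerns one sample size at a time, however. Suppose that observations and variables accumulate, and that the criterion is recomputed at every step. How many variables are needed, and how many are allowed, if it is to make only finitely many errors?

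Earlier work on strong consistency is of two kinds. For fixed dimensions, the question has been the size of the penalty. Hannan and Quinn (1979) found the order $\log\log n$ for autoregressions. Zhao, Krishnaiah and Bai (1986) and Nishii, Bai and Krishnaiah (1988) proved strong consistency in multivariate models for penalties of larger order, which excludes AIC. In high dimensions, Bai, Choi and Fujikoshi (2018) and Bai, Fujikoshi and Hu (2018) treated principal components and multivariate regression with $p/n\to c>0$, under strict inequalities on limiting ratios. In CCA, Oda, Yanagihara and Fujikoshi (2019) gave sufficient conditions for strongly consistent selection of variables, and Bao, Hu, Pan and Zhou (2019) gave a weakly consistent estimator of the dimensionality when $p$ and $q$ are both proportional to $n$. To our knowledge, the growth rates of $p$ at which AIC gains and loses strong consistency have not been determined in any of these models.

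We determine them for normal CCA under the framework

$$q\text{ is fixed},\qquad p=p_n\ge q\text{ is nondecreasing},\qquad \limsup_{n\to\infty}p_n/n<1,\tag{1.1}$$

assuming that the true dimensionality is less than $q$ and that the nonzero correlations are large enough to exclude underestimation. Our condition is necessary and sufficient, and it needs no further regularity of $p_n$. To first order, the two ends of the range for AIC are

$$6.518\,\log\log n\qquad\text{and}\qquad c_0n-1.356\sqrt{n\log\log n},$$

where the decimals are rounded. Thus the number of variables plays the part that the penalty plays in the theorem of Hannan and Quinn. The exact conditions are series tests of the type proved by Erdős (1942) for a random walk.

Section 2 describes the sampling scheme and the criteria. The results are stated in Section 3 and illustrated in Section 4. Section 5 discusses their scope. The proofs are collected in the Appendix.

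## §2. The sampling scheme and the criteria

Let $\boldsymbol y:q\times1$ and $x_1,x_2,\ldots$ be jointly normal, and take an infinite sequence of independent copies of these variables. At stage $n$ we use the first $N=n+1$ copies of $\boldsymbol y$ and of $\boldsymbol x=(x_1,\ldots,x_p)'$, where $p=p_n$ is nonrandom. Let $\rho_1\ge\cdots\ge\rho_q$ and $r_1\ge\cdots\ge r_q$ be the population and sample canonical correlations at this stage. Each $\rho_i$ is nondecreasing in $n$. Hence the number of nonzero $\rho_i$ is eventually a constant $j_*$, the true dimensionality. All sequences and series below start at a sufficiently large $n$.

For a nonrandom penalty $\nu_n>0$, consider

$$\mathrm G_j=n\sum_{i=j+1}^q h(r_i^2)-\nu_n(p-j)(q-j),\qquad j=0,\ldots,q,\tag{2.1}$$

where $h$ is one of

$$h_{\rm A}(t)=-\log(1-t),\qquad h_{\rm C}(t)=t/(1-t).$$

AIC, BIC and $C_p$ correspond to $(h,\nu_n)=(h_{\rm A},2)$, $(h_{\rm A},\log n)$ and $(h_{\rm C},2)$. Let $\hat j_n$ be the smallest minimizer of $\mathrm G_j$. The criterion is *strongly consistent* if

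$$\Pr(\hat j_n=j_*\text{ for all large }n)=1.$$

We write

$$k=q-j_*,\qquad m=m_n=p_n-j_*,\qquad \log_2n=\log\log n,\qquad\log_3n=\log\log_2n.$$

The notation $a\asymp b$ means that $a/b$ lies between two positive constants.

## §3. Strong consistency properties

We use the following assumptions.

**B1 (The true model).** The data are generated as in Section 2, every finite set of the variables has a nonsingular covariance matrix, and $j_*<q$.

**B2 (The asymptotic framework).** Condition (1.1) holds.

**B3 (The canonical correlations).** Either $j_*=0$, or

$$\limsup_{n\to\infty}\frac{(1-p/n)(1-\rho_{j_*}^2)}{1-h^{-1}\{\nu_n(p+q)/n\}}<1.$$

B3 serves only to exclude underestimation. If $p/n\to c$ and $\rho_{j_*}\to\rho<1$, it reduces to the inequalities of Fujikoshi (2017), namely $-\log(1-\rho^2)>2c+\log(1-c)$ for AIC and $\rho^2/(1-\rho^2)>c(1-2c)$ for $C_p$.

Let $c_{\rm a}\approx0.7968$ be the positive root of $\log(1-c)+2c=0$, and put

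$$(c_0,s_0)=\begin{cases}\Big(c_{\rm a},\ \dfrac{\sqrt{2c_{\rm a}(1-c_{\rm a})}}{2c_{\rm a}-1}\Big)&\text{for AIC},\\[2mm] (1/2,\ \sqrt2)&\text{for }C_p,\end{cases}\qquad z_n=\frac{c_0n-p_n}{s_0\sqrt n}.$$

For these two criteria $h^{-1}(2c)=c$ at $c=0$ and $c=c_0$. Therefore B3 holds automatically when $p/n\to0$ or $p/n\to c_0$.

**Theorem 3.1.** *Consider* AIC *or* $C_p$, *and suppose that* B1, B2 *and* B3 *hold. The criterion is strongly consistent if and only if both of the following conditions hold.*

(L) $\displaystyle\sum_n\frac1n\,p_n^{k/2}\Big(\frac2e\Big)^{p_n/2}<\infty$.

(U) $z_n\to\infty$, *and* $\sum_{n\in J}z_n^{k-2}e^{-z_n^2/2}<\infty$ *for every set $J$ of stages such that*

$$|\log(n/\tilde n)|\ge2/\min(z_n^2,z_{\tilde n}^2)\quad\text{for distinct }n,\tilde n\in J.\tag{3.1}$$

*If either condition fails, then with probability one $\hat j_n>j_*$ infinitely often.*

*Condition* (U) *holds if $\limsup p_n/n<c_0$. If $z_n\to\infty$ and $z_n^2$ is within $\mathrm O(1)$ of a nondecreasing sequence, then* (U) *is equivalent to*

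$$\sum_n\frac1n\,z_n^ke^{-z_n^2/2}<\infty.\tag{3.2}$$

**Corollary 3.2.** *Consider* AIC *or* $C_p$ *under* B1 *and* B2. *Suppose that, for a real number $b$, either*

$$p_n=\frac{2}{1-\log2}(\log_2n+b\log_3n)+\mathrm O(1)$$

*or*

$$p_n=c_0n-s_0\sqrt{2n(\log_2n+b\log_3n)}+\mathrm O(1).$$

*Then the criterion is strongly consistent if and only if $b>1+(q-j_*)/2$.*

For instance, if $p_n\sim6\log\log n$, AIC is weakly consistent by Fujikoshi (2017), yet almost surely it overestimates infinitely often. If $p_n\sim7\log\log n$, it is strongly consistent.

We turn to a general penalty. We have $\mathrm G_{j_*+1}<\mathrm G_{j_*}$ exactly when $r_{j_*+1}^2$ exceeds

$$t_n=h^{-1}\{\nu_n(m+k-1)/n\}.$$

Put $I_n=0$ if $t_n\le m/n$, and otherwise

$$I_n=\frac m2\log\frac{m}{nt_n}+\frac{n-m}2\log\frac{n-m}{n(1-t_n)}.\tag{3.3}$$

Further, let

$$\psi_m(L)=(1+L)^{k/2-1}(1+L/m)^{-1/2}e^{-L},\qquad\alpha_n=\psi_{m_n}(I_n).$$

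For a nonincreasing sequence $a=(a_n)$ in $(0,1/e]$, define

$$S(a)=\sum_n\frac{a_n}{n}\log\frac1{a_n}.$$

**Theorem 3.3.** *Consider the criterion* (2.1) *under* B1, B2 *and* B3, *and let $(a_n)$ be nonincreasing in $(0,1/e]$.*

1. *If $\alpha_n=\mathrm O(a_n)$ and $S(a)<\infty$, the criterion is strongly consistent.*
2. *If $a_n=\mathrm O(\alpha_n)$ and $S(a)=\infty$, then with probability one $\hat j_n>j_*$ infinitely often.*

**Corollary 3.4.** *Under* B1, B2 *and* B3, *the criterion* (2.1) *is strongly consistent if $\liminf I_n/\log_2n>1$, and is not strongly consistent if $\limsup I_n/\log_2n<1$.*

## §4. Examples and numerical values

Table 1 evaluates the sequences of Corollary 3.2 with $b=0$. These are values of asymptotic boundaries. They are not simulation results or finite-sample guarantees.

Table 1. Leading terms of the critical dimensions

| $n$ | Lower end of $p$ | Upper end of $p/n$, AIC | Upper end of $p/n$, $C_p$ |
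|---|---|---|---|
| $10^2$ | 10.0 | 0.629 | 0.253 |
| $10^3$ | 12.6 | 0.737 | 0.412 |
| $10^4$ | 14.5 | 0.777 | 0.470 |
| $10^6$ | 17.1 | 0.795 | 0.497 |

Theorem 3.3 also shows how the smallest strongly consistent penalty depends on the growth of $p$. We assume B1 and B2 in the next three examples. In each of them B3 is automatic, since $h^{-1}\{\nu_n(p+q)/n\}=p/n+\mathrm o(1)$.

(a) Let $p$ be fixed, put $d=p+q-2j_*-1$, and take $\nu_n=2(\log_2n+b\log_3n)/d$. Then $\alpha_n\asymp(\log_2n)^{d/2-1-b}/\log n$. Strong consistency holds if and only if $b>1+d/2$. This is a threshold of the Hannan–Quinn type.

(b) Let $p\sim b\log_2n$ with $b>0$, and let $\nu_n=\nu>1$. Then $I_n\sim p(\nu-1-\log\nu)/2$. Strong consistency holds if $\nu-1-\log\nu>2/b$, and fails if $\nu-1-\log\nu<2/b$.

(c) Let $p/\log_2n\to\infty$, and for $b>0$ take

$$\nu_n=\frac np\,h\Big(\frac pn+\frac{2b}{n}\sqrt{p(1-p/n)\log_2n}\Big).$$

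Then $I_n\sim b^2\log_2n$. Strong consistency holds for $b>1$ and fails for $b<1$. This penalty involves no unknown parameter, and it does not require $p/n<c_0$.

## §5. Concluding remarks

Under B1–B3 we have characterized the sequences $p_n$ along which AIC and $C_p$ are strongly consistent. The two criteria have the same lower boundary and different upper boundaries. At both boundaries the leading term is free of the population, while the next term depends on it through $q-j_*$.

Our proofs use normality, a fixed $q$, and $\limsup p_n/n<1$. We have not studied underestimation on the boundary of B3. The same question for a growing $q$, for nonnormal data, and for selection of variables is left for future work.

## §6. Appendix: The proofs of Theorems 3.1 and 3.3

### Preliminaries

Fix $c_1$ with $\limsup p_n/n<c_1<1$. Estimates are for large $n$ and are uniform in $k\le m\le c_1n$. From now on $c$ and $C$ denote positive constants that may change from line to line. The symbols $\|\cdot\|$ and $\|\cdot\|_F$ denote the operator and Frobenius norms.

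Call an event *likely* if its probability is $1-\mathrm O(n^{-20})$. A sequence of likely events holds almost surely for all large $n$. For $d\le n$, the singular values of an $n\times d$ standard normal matrix $\mathbf G$ lie within $\sqrt d+s$ of $\sqrt n$ with probability at least $1-2e^{-s^2/2}$ (Davidson and Szarek (2001)). In particular, for bounded $d$ it is likely that $\|\mathbf G'\mathbf G/n-\mathbf I\|\le n^{-2/5}$.

The Helmert transformation turns the first $n+1$ observations into $n$ independent centered ones, simultaneously for all $n$ and $p$. We therefore work with $n$ rows of mean zero.

The null space of $\mathrm{Cov}(\boldsymbol x,\boldsymbol y)$ decreases with $p$, so it is eventually constant. After a fixed linear transformation, $\boldsymbol y$ is standard normal and its last $k$ components are independent of all the other variables in use. Write its data matrix as $(\mathbf V,\mathbf Y)$, with $\mathbf Y:n\times k$. Orthonormalize $x_1,x_2,\ldots$ successively in the population, and let $\mathbf X:n\times p$ be their data matrix.

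The linear functions of $\boldsymbol x$ that are uncorrelated with $\boldsymbol y$ form a space of dimension $m=p-j_*$, which increases with $p$. Choose nested orthonormal bases of these spaces. Their data matrices $\mathbf Z:n\times m$ are the upper left corners of one standard normal array, independent of $(\mathbf V,\mathbf Y)$. Let $\mathbf P=\mathbf P_{n,m}$ be the projection onto the column space of $\mathbf Z$, and put

$$\theta=m/n,\qquad\mathbf Q=\mathbf P-\theta\mathbf I_n,\qquad T_{n,m}=\lambda_{\max}(\mathbf Y'\mathbf Q\mathbf Y).$$

Define $\varphi(x)=0$ for $x\le0$, and

$$\varphi(x)=\varphi_{n,m}(x)=\int_0^x\frac{ns\,ds}{2(m+s)(n-m-s)},\qquad0<x<n-m.$$

Then $I_n=\varphi(nt_n-m)$. For $0<x\le(n-m)/2$ we have

$$\varphi(x)\asymp x\varphi'(x)\asymp x^2/(m+x),\qquad\varphi'(x)\le C.\tag{6.1}$$

In this range the logarithm of the integrand has bounded derivatives with respect to $\log n$ and $\log m$. Hence the inverse function $u(L)=u_{n,m}(L)$ satisfies, for $1\le L\le11\log n$,

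$$u\asymp\sqrt{mL}+L,\qquad\frac{\partial u}{\partial L}\asymp\frac uL,\qquad\Big|\frac{\partial\log u}{\partial\log n}\Big|+\Big|\frac{\partial\log u}{\partial\log m}\Big|\le C.\tag{6.2}$$

In particular, a change of $\mathrm o(u/L)$ in $u$ is a change of $\mathrm o(1)$ in $L$. We also use

$$\psi_m(L)\ge\frac{e^{-L}}{1+L}\ge e^{-2L},\qquad\psi_m(L+b)\le Ce^{-b/2}\psi_m(L)\quad(L,b\ge0),\tag{6.3}$$

and the fact that a bounded change of $L$ or of $\log m$ changes $\psi_m(L)$ by a bounded factor.

Put $E_{n,m}(L)=\{T_{n,m}>u_{n,m}(L)\}$. The constant $L_0$ below is large, and will be increased finitely many times.

**Lemma 6.1.** *For $L_0\le L\le10\log n$, we have $\Pr\{E_{n,m}(L)\}\asymp\psi_m(L)$.*

*Proof.* The ordered roots of $(\mathbf Y'\mathbf Y)^{-1}\mathbf Y'\mathbf P\mathbf Y$ have the density (Muirhead (1982), Section 3.3)

$$\frac{\pi^{k^2/2}\Gamma_k(\frac n2)}{\Gamma_k(\frac k2)\Gamma_k(\frac m2)\Gamma_k(\frac{n-m}2)}\prod_{i=1}^k\tau_i^{(m-k-1)/2}(1-\tau_i)^{(n-m-k-1)/2}\prod_{i<j}(\tau_i-\tau_j).$$

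Integrating out the smaller roots, we find that the largest root $R$ has the density

$$C_k\frac{\Gamma(\frac{n-1}2)}{\Gamma(\frac{n-k}2)}\,\beta(t)\{t(1-t)\}^{-(k-1)/2}\ \mathrm E\prod_{i=1}^{k-1}(t-\tilde\tau_i)_+.$$

Here $C_k$ depends only on $k$, and $\beta$ is the $\mathrm{Beta}(\frac m2,\frac{n-m}2)$ density. The $\tilde\tau_i$ are the roots of a matrix beta variable of order $k-1$ with parameters $(\frac{m-1}2,\frac{n-m-1}2)$.

The quadratic form of that matrix at any unit vector is a scalar beta variable with the same parameters. By polarization, $\max_i|\tilde\tau_i-\theta|$ is $\mathrm O(\sqrt m/n)$ in every $L^r$ norm with $r$ fixed. Let $t=(m+x)/n$ with $C\sqrt m\le x\le(n-m)/2$ and $C$ large. The moment bound gives an upper bound, and Markov's inequality a lower bound, showing that the expectation above is $\asymp(x/n)^{k-1}$.

By Stirling's formula, the gamma ratio is $\asymp n^{(k-1)/2}$ and $\beta(t)\asymp\sqrt m\,e^{-\varphi(x)}/t$. Using (6.1), the density of $\varphi(nR-m)$ at $L=\varphi(x)$ is therefore

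$$\asymp\frac{\sqrt m}x\,L^{(k-1)/2}e^{-L}\asymp\psi_m(L).$$

It is likely that $nR-m\le(n-m)/2$, because $\mathbf Y'(\mathbf I-\mathbf P)\mathbf Y$ is Wishart with $n-m$ degrees of freedom. Integration gives $\Pr\{nR-m>u(L)\}\asymp\psi_m(L)$ for $L_0-1\le L\le10\log n+1$. Finally, it is likely that $nR-m=T_{n,m}\{1+\mathrm O(n^{-2/5})\}$. The lemma follows from (6.2). $\square$

The next lemma removes the nonzero correlations from the problem. Put

$$E_n(L)=E_{n,m_n}(L),\qquad\Lambda_n=\varphi_{n,m_n}(nr_{j_*+1}^2-m_n).$$

**Lemma 6.2.** *Suppose that* B1 *and* B2 *hold.*

1. *Under* B3, *almost surely $\hat j_n\ge j_*$ for all large $n$.*
2. *For nonrandom $L_n\in[2,\log n]$, almost surely for all large $n$,*
$$E_n(L_n+1)\ \Rightarrow\ \Lambda_n>L_n\ \Rightarrow\ E_n(L_n-1).$$

*Proof.* All bounds below hold on likely events. Let $\mathbf P_X$ be the projection onto the column space of $\mathbf X$. The matrix $\mathbf V'(\mathbf I-\mathbf P_X)\mathbf V$ has the Wishart distribution $\mathrm W(n-p,\mathbf I-\boldsymbol\Omega)$, where $\boldsymbol\Omega$ has the roots $\rho_1^2,\ldots,\rho_{j_*}^2$. These roots are bounded away from zero.

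If $j_*\ge1$, the minimax principle gives

$$1-r_{j_*}^2\le\{1+\mathrm o(1)\}(1-p/n)(1-\rho_{j_*}^2).$$

Under B3 this implies $nh(r_{j_*}^2)>\nu_n(p+q)$. Hence $\mathrm G_j>\mathrm G_{j_*}$ for every $j<j_*$, which proves (1).

For (2), put $x=u(L_n)$, $t=(m+x)/n$ and $\mathbf M=\mathbf P_X-t\mathbf I$. The number of $r_i^2$ exceeding $t$ is the number of positive roots of $(\mathbf V,\mathbf Y)'\mathbf M(\mathbf V,\mathbf Y)$. Since $t=p/n+\mathrm o(1)$,

$$\mathbf V'\mathbf M\mathbf V/n=(1-p/n)\boldsymbol\Omega+\mathrm o(1)\ge c\mathbf I.\tag{6.4}$$

Thus $r_{j_*+1}^2>t$ if and only if the Schur complement

$$\mathbf Y'\mathbf Q\mathbf Y-\frac xn\mathbf Y'\mathbf Y+\mathbf Y'\mathbf K\mathbf Y\tag{6.5}$$

has a positive root. Here

$$\mathbf K=\boldsymbol\Delta-\mathbf M\mathbf V(\mathbf V'\mathbf M\mathbf V)^{-1}\mathbf V'\mathbf M,\qquad\boldsymbol\Delta=\mathbf P_X-\mathbf P,$$

and $\mathbf K=\mathbf O$ if $j_*=0$.

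We claim that $\|\mathbf K\|\le C\varepsilon$, where $\varepsilon^2=(m+\log n)/n$. By (6.4), $\|\mathbf K\|\le C$, so we may suppose that $\varepsilon$ is small. Put $\mathbf F=\boldsymbol\Delta\mathbf V/\sqrt n$. Independence of $\mathbf Z$ and $\mathbf V$ gives $\|\mathbf P\mathbf V\|\le C\varepsilon\sqrt n$, and (6.2) gives $t\le C\varepsilon^2$. Therefore

$$\mathbf M\mathbf V/\sqrt n=\mathbf F+\mathrm O(\varepsilon),\qquad\mathbf V'\mathbf M\mathbf V/n=\mathbf F'\mathbf F+\mathrm O(\varepsilon).$$

It follows that $\mathbf F'\mathbf F\ge c\mathbf I$. As $\boldsymbol\Delta$ is a projection of rank $j_*$, it equals $\mathbf F(\mathbf F'\mathbf F)^{-1}\mathbf F'$. This proves the claim.

The matrix $\mathbf K$ is independent of $\mathbf Y$ and has rank at most $2j_*$. Since $x\ge c\sqrt m$,

$$\|\mathbf Y'\mathbf K\mathbf Y\|\le C\varepsilon\log n=\mathrm O(xn^{-2/5}).$$

The largest root of (6.5) is therefore $T_{n,m}-x\{1+\mathrm O(n^{-2/5})\}$. Now (2) follows from (6.2). $\square$

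The following maximal inequality rests on an exact martingale structure in $n$ and $m$. The double use of Doob's inequality is the device of Cairoli (1970).

**Lemma 6.3.** *Let $L_0\le L\le\log n_1$, and let $\mathcal R=[n_1,n_2]\times[m_1,m_2]$, where $k\le m_1\le m_2\le c_1n_1$. Suppose that its logarithmic sides $\log(n_2/n_1)$ and $\log(m_2/m_1)$ are at most $3/L$. Then*

$$\Pr\Big\{\bigcup_{(n,m)\in\mathcal R}E_{n,m}(L)\Big\}\le C\psi_{m_2}(L).$$

*Proof.* Put

$$\mathbf D_{n,m}=\frac{\mathbf Y'\mathbf Q\mathbf Y}{n-m}=\frac{\mathbf Y'\mathbf Y}n-\frac{\mathbf Y'(\mathbf I-\mathbf P_{n,m})\mathbf Y}{n-m}.$$

For fixed $n$, this is a martingale in $m$. Indeed, given $\mathbf Y$ and the first $m$ columns of $\mathbf Z$, we have $\mathbf P_{n,m+1}=\mathbf P_{n,m}+\boldsymbol e\boldsymbol e'$, where $\boldsymbol e$ is uniform on the unit sphere of the range of $\mathbf I-\mathbf P_{n,m}$.

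It is also a reverse martingale in $n$, for a filtration common to all $m\le m_2$. To see this, let $\mathbf W_n$ be the Gram matrix of the first $n$ rows of $(\mathbf Z,\mathbf Y)$, with $m_2$ columns in $\mathbf Z$. Suppose for a moment that these rows have an arbitrary nonsingular covariance matrix. Then $\mathbf W_n$ is complete and sufficient. Both $\mathbf D_{n-1,m}$ and $\mathbf D_{n,m}$ are unbiased for the same difference of a covariance matrix and a partial covariance matrix, and $\mathbf D_{n,m}$ is a function of $\mathbf W_n$. Hence $\mathrm E(\mathbf D_{n-1,m}\mid\mathbf W_n)=\mathbf D_{n,m}$. By independence of the later rows, the same holds given $\mathbf W_n,\mathbf W_{n+1},\ldots$.

For a nonnegative convex function $f$, it follows that $\max_mf(\mathbf D_{n,m})$ is a reverse submartingale. Two applications of Doob's inequality give

$$\mathrm E\max_{\mathcal R}f(\mathbf D_{n,m})^2\le16\,\mathrm Ef(\mathbf D_{n_1,m_2})^2.\tag{6.6}$$

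Write $u=u_{n_1,m_2}$. By (6.2), there is a constant $b$ such that on $\mathcal R$

$$\frac{u_{n,m}(L)}{n-m}\ge\frac{u(L-b)}{n_1-m_2}.$$

Take $f(\mathbf D)=\{(n_1-m_2)\lambda_{\max}(\mathbf D)-u(L-b-1)\}_+$. On the union in the lemma, $\max_{\mathcal R}f\ge cu(L)/L$.

Now divide the range of $T_{n_1,m_2}$ at the points $u(L-b-1+i)$, $i=0,1,\ldots$, up to the level $10\log n_1$. By Lemma 6.1, (6.2) and (6.3),

$$\mathrm Ef(\mathbf D_{n_1,m_2})^2\le C\{u(L)/L\}^2\psi_{m_2}(L)\sum_{i\ge1}i^2e^{-i/2}+\mathrm O(n_1^{-2}).$$

The last term covers the remaining range by the Schwarz inequality, since that range has probability $\mathrm O(n_1^{-9})$ and $\mathrm ET_{n_1,m_2}^4\le Cn_1^4$. It is absorbed in the first term because $u(L)/L\ge c$ and $\psi_{m_2}(L)\ge n_1^{-2}$. Markov's inequality and (6.6) complete the proof. $\square$

For lower bounds we use the inequality of Borell (1985). It states that if two jointly normal standard vectors have cross-covariance $\varrho\mathbf I$ with $0\le\varrho\le1$, then the probability that they fall in sets of prescribed normal measures is largest for parallel half-spaces.

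The same upper bound holds for any cross-covariance matrix of norm at most $\varrho$. Indeed, such a matrix can be written as $\varrho\mathbf O_1\mathbf O_2'$ with $\mathbf O_i\mathbf O_i'=\mathbf I$, and so the pair is a linear image of a pair of the first kind.

Suppose that the two events have probabilities at most $\beta_i=\bar\Phi(b_i)\le1/4$, where $\bar\Phi$ is the standard normal tail. Their intersection then has probability at most

$$\bar\Phi\Big(\frac{b_1+b_2}{\sqrt{2+2\varrho}}\Big)\le(\beta_1+\beta_2)\exp\Big\{-c(1-\varrho)\log\frac1{\beta_1\beta_2}\Big\}.\tag{6.7}$$

Here we used $\bar\Phi(w)\le\bar\Phi(v)e^{-(w^2-v^2)/2}$ for $w\ge v=(b_1+b_2)/2$.

**Lemma 6.4.** *Let $n=n_1<n_2\le2n$ and $m_1\le m_2$, and suppose that $m_2\le\sqrt n$ or $m_1\ge\sqrt n/2$. For $L_1,L_2\in[L_0,5\log_2n]$, put $A_i=E_{n_i,m_i}(L_i)$ and $\psi_{(i)}=\psi_{m_i}(L_i)$. Then*

$$\Pr(A_1\cap A_2)\le C(\psi_{(1)}+\psi_{(2)})\exp\{-c(L_1+L_2)\log(n_2/n_1)\}.$$

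*Proof.* The right side exceeds a negative power of $\log n$, so errors of order $n^{-c}$ may be neglected. Let $\mathbf Y$ and $\mathbf Z$ have $n_2$ rows, and let $\mathbf Z$ have $m_2$ columns. Write $\mathbf P_i,\mathbf Q_i,\theta_i$ for the quantities at $(n_i,m_i)$, and extend $\mathbf P_1,\mathbf Q_1$ by zeros to order $n_2$. Let $\mathbf H$ be the projection onto the first $n_1$ coordinates. It suffices to justify the use of (6.7), conditionally on $\mathbf Z$, with

$$\beta_i=C\psi_{(i)},\qquad\varrho^2\le n_1/n_2+Cn^{-1/4}.\tag{6.8}$$

*The case $m_2\le\sqrt n$.* It is likely that

$$T_{n_i,m_i}=\|\mathbf P_i\mathbf Y\|^2-m_i+\mathrm O(\sqrt{m_i}\,n^{-3/20}).$$

By (6.2), we may replace $A_i$ by $\{\|\mathbf P_i\mathbf Y\|^2-m_i>u_{n_i,m_i}(L_i-1)\}$. The conditional probability of this event does not depend on $\mathbf Z$, and it is at most $C\psi_{(i)}$ by Lemma 6.1.

This event is determined by the coordinates of $\mathbf P_i\mathbf Y$ in an orthonormal basis of the range of $\mathbf P_i$. These coordinates are standard normal, and the cross-covariance of the two sets has squared norm

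$$\|\mathbf P_1\mathbf P_2\|^2\le\|\mathbf H\mathbf P_2\|^2=\lambda_{\max}\{(\mathbf Z'\mathbf Z)^{-1}\mathbf Z'\mathbf H\mathbf Z\}.$$

By the singular value bounds, it is likely that this is at most $n_1/n_2+Cn^{-1/4}$.

*The case $m_1\ge\sqrt n/2$.* Put $\sigma_i^2=m_i(1-\theta_i)$ and $\mathbf N_i=\mathbf Q_i/\sigma_i$. Then

$$\operatorname{tr}\mathbf N_i=0,\qquad\|\mathbf N_i\|_F=1,\qquad\|\mathbf N_i\|\le Cn^{-1/4}.$$

Given $\mathbf Z$, let $\boldsymbol\xi=(\mathbf Y'\mathbf N_1\mathbf Y,\mathbf Y'\mathbf N_2\mathbf Y)$. Let $\boldsymbol\eta=(\boldsymbol\eta_1,\boldsymbol\eta_2)$ be an independent centered normal pair with the same covariances. The law of each $\boldsymbol\eta_i$ does not depend on $\mathbf Z$. After standardization of the distinct entries, the cross-covariance is $\operatorname{tr}(\mathbf N_1\mathbf N_2)\mathbf I$. Since $\mathbf N_1=\mathbf N_1\mathbf H$,

$$\{\operatorname{tr}(\mathbf N_1\mathbf N_2)\}^2\le\|\mathbf H\mathbf N_2\|_F^2=\frac{n_1}{n_2}+\frac{1-2\theta_2}{\sigma_2^2}\{\operatorname{tr}(\mathbf H\mathbf P_2)-n_1\theta_2\}.$$

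The diagonal entries of $\mathbf P_2$ are exchangeable beta variables with mean $\theta_2$ and variance at most $1/n_2$. Their sum is constant, so they are negatively correlated, and $\operatorname{Var}\operatorname{tr}(\mathbf H\mathbf P_2)\le1$. Chebyshev's inequality gives the bound on $\varrho$ in (6.8) outside an event of probability $n^{-1/2}$.

We compare $\boldsymbol\xi$ with $\boldsymbol\eta$ by the usual interpolation (see Nourdin and Peccati (2012)). Each entry of $\boldsymbol\xi$ has the form $\xi_a=\boldsymbol g'\mathbf B_a\boldsymbol g$. Here $\boldsymbol g=\operatorname{vec}\mathbf Y$, and $\mathbf B_a$ is symmetric with trace zero, $\|\mathbf B_a\|_F\le1$ and $\|\mathbf B_a\|\le Cn^{-1/4}$. Integration by parts gives

$$\mathrm E\{\xi_af(\boldsymbol\xi)\}=\sum_b\mathrm E\{2\boldsymbol g'\mathbf B_a\mathbf B_b\boldsymbol g\ \partial_bf(\boldsymbol\xi)\}.$$

The factor $2\boldsymbol g'\mathbf B_a\mathbf B_b\boldsymbol g$ has mean $\mathrm{Cov}(\xi_a,\xi_b)$ and variance $\mathrm O(n^{-1/2})$. Differentiating $\mathrm Ef(\sqrt s\,\boldsymbol\xi+\sqrt{1-s}\,\boldsymbol\eta)$ in $s$, we obtain

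$$|\mathrm Ef(\boldsymbol\xi)-\mathrm Ef(\boldsymbol\eta)|\le Cn^{-1/4}\max_{a,b}\sup|\partial_a\partial_bf|.$$

Apply this to indicators smoothed at the scale $\delta=n^{-1/10}$. The probability that either of $\boldsymbol\xi,\boldsymbol\eta$ lies in a set is then at most the probability that the other lies in its $\delta$-neighborhood, plus $Cn^{-1/20}$.

As $\lambda_{\max}$ is Lipschitz, we may replace the $A_i$ jointly by the events

$$\{\lambda_{\max}(\boldsymbol\eta_i)>u_{n_i,m_i}(L_i)/\sigma_i-C\delta\}.$$

The reverse comparison, (6.2) and Lemma 6.1 bound their probabilities by $C\psi_{(i)}$. Thus (6.7) applies with (6.8). $\square$

**Lemma 6.5.** *Suppose that* B1 *and* B2 *hold. Let $L_n\ge0$ be nonrandom, put $\psi_{(n)}=\psi_{m_n}(L_n)$, and let $(a_n)$ be nonincreasing in $(0,1/e]$. Each of the following conclusions holds almost surely.*

1. *If $S(a)<\infty$ and $\psi_{(n)}=\mathrm O(a_n)$ on a set $D$ of stages, then $\Lambda_n\le L_n$ for all large $n\in D$.*
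2. *If $\sum_{n\in J}\psi_{(n)}=\infty$, and $|\log(n/\tilde n)|\ge1/\min(L_n,L_{\tilde n})$ for distinct $n,\tilde n\in J$, then $\Lambda_n>L_n$ for infinitely many $n\in J$.*
3. *If $S(a)=\infty$ and $a_n=\mathrm O(\psi_{(n)})$, then $\Lambda_n>L_n$ infinitely often.*

*Proof.* (1) Replace $a_n$ by $a_n+(\log n)^{-2}$ and $L_n$ by $\min(L_n,3\log_2n)$. The hypotheses remain true, and $L_n\to\infty$ on $D$. By Lemma 6.2 it suffices to treat the events $E_n(L_n-1)$.

Consider the block $2^i\le n<2^{i+1}$, and put

$$w_i=\log(1/a_{2^i}),\qquad\delta_i=\log(m_{2^{i+1}}/m_{2^i}).$$

Divide the block according to the value of $\lfloor w_i\log(nm_n)\rfloor$. There are at most $Cw_i(1+\delta_i)$ pieces. Since $m_n$ is nondecreasing, the points $(n,m_n)$ of one piece lie in a rectangle with logarithmic sides at most $1/w_i$.

On a piece, apply Lemma 6.3 with $L$ equal to the minimum of $2w_i$ and the numbers $L_n-1$, $n\in D$. This gives the bound $Ca_{2^i}$. The total probability is therefore at most

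$$C\sum_ia_{2^i}w_i(1+\delta_i).$$

The sequence $a_{2^i}w_i$ is nonincreasing, and it is summable because $S(a)<\infty$. Also $\sum_{i\le I}\delta_i=\mathrm O(I)$, since $m_n\le n$. Summation by parts shows that the series converges, and the Borel–Cantelli lemma gives (1).

(2) Increase every $L_n$ by $L_0+1$, which preserves the hypotheses. For $n\in J$, the open intervals of length $1/L_n$ centered at $\log n$ are disjoint. Thus $\sum1/L_n\le C$ over each dyadic block. If $L_n>4\log_2n$, then $\psi_{(n)}\le C(\log n)^{-3}/L_n$. These terms have a finite sum, and we delete them from $J$. By Lemma 6.2 it now suffices to show that infinitely many $E_n(L_n)$, $n\in J$, occur.

Divide $J\cap[2^i,2^{i+1})$ into two parts according as $m_n\le2^{i/2}$ or not. Let $J_i$ be the part with the larger sum of $\psi_{(n)}$, and let $U_i$ count the events $E_n(L_n)$, $n\in J_i$, that occur. Lemma 6.4 applies to every pair in $J_i$.

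For such a pair put $d=|\log(\tilde n/n)|$. Then $L_{\tilde n}e^{-cL_{\tilde n}d}\le C/d\le CL_n$. The interval centered at $\log\tilde n$ lies within distance $3d/2$ of $\log n$. By disjointness of the intervals,

$$\sum_{\tilde n\ne n}e^{-c(L_n+L_{\tilde n})d}\le C\int_{-\infty}^{\infty}L_ne^{-2cL_n|s|/3}\,ds\le C.$$

Hence $\mathrm EU_i^2\le C\,\mathrm EU_i$. For $F_i=\{U_i>0\}$ we obtain

$$\Pr(F_i)\ge\frac{(\mathrm EU_i)^2}{\mathrm EU_i^2}\ge c\sum_{n\in J_i}\psi_{(n)},$$

and so $\sum_i\Pr(F_i)=\infty$.

Different blocks are handled by a symmetry argument that is familiar for partial sums (compare Dembo, Kagan and Shepp (2001)). Let $l>i$. The event $F_i$ depends on the first $2^{i+1}$ rows of $(\mathbf Z,\mathbf Y)$, and $F_l$ is invariant under permutations of the first $2^l$ rows. In $\mathrm{Cov}(1_{F_i},1_{F_l})$ we may therefore replace $1_{F_i}$ by the average of its $2^{l-i-1}$ independent copies formed from disjoint groups of these rows. Consequently

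$$|\mathrm{Cov}(1_{F_i},1_{F_l})|\le2^{-(l-i-1)/2}\{\Pr(F_i)\Pr(F_l)\}^{1/2}.$$

The variance of $\sum_{i\le I}1_{F_i}$ is thus at most a constant times its mean. Chebyshev's inequality gives $\sum_i1_{F_i}=\infty$ almost surely.

(3) After multiplying $a_n$ by a small constant, we have $a_n\le\psi_{(n)}$. Let $\lambda_n(v)$ be the largest solution of $\psi_{m_n}(\lambda)=v$, so that $\lambda_n(a_n)\ge L_n$. Put

$$b_n=\max\{a_n,(\log n)^{-2}\},\qquad w_n=\log(1/b_n),\qquad n_{i+1}=\lceil n_ie^{2/w_{n_i}}\rceil.$$

By (6.3), $\lambda_n(b_n)\ge w_n/2$. Hence $\{n_i\}$ has the spacing required in (2) for the levels $\lambda_n(b_n)$. Moreover,

$$\sum_{n_i\le n<n_{i+1}}b_nw_n/n\le Cb_{n_i},$$

so that $\sum_ib_{n_i}=\infty$. By (2), infinitely often

$$\Lambda_n>\lambda_n(b_n)=\min\{\lambda_n(a_n),\lambda_n((\log n)^{-2})\}.$$

By (1), the second of these levels is exceeded only finitely often. This proves (3). $\square$

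Taking $a_n=(\log n)^{-2}$ in (1), we see that almost surely

$$\Lambda_n\le3\log_2n\quad\text{for all large }n.\tag{6.9}$$

### The proof of Theorem 3.3

If $\Lambda_n>I_n$, then $r_{j_*+1}^2>t_n$, and hence $\hat j_n\ne j_*$. Thus (2) follows from Lemmas 6.5(3) and 6.2(1).

For (1), by Lemma 6.2(1) we need only exclude overestimation. If $\hat j_n=j_*+i$ with $1\le i\le k$, then

$$n\sum_{l=1}^ih(r_{j_*+l}^2)>\nu_n\,i(m+k-i).\tag{6.10}$$

Let $\bar\nu$ be a large constant.

*The case $i=1$ or $\nu_n\le\bar\nu$.* By (6.10), $nh(r_{j_*+1}^2)>nh(t_n)-\bar\nu k$. Since $h'\ge1$, we have $nr_{j_*+1}^2>nt_n-\bar\nu k$. By (6.1),

$$\Lambda_n>\min(I_n,\log n)-C,\tag{6.11}$$

where $C$ depends on $\bar\nu$. Lemma 6.5(1), applied with $a_n+(\log n)^{-2}$, shows that this happens only finitely often.

*The case $i\ge2$ and $\nu_n>\bar\nu$.* In this case the constants do not depend on $\bar\nu$. By (6.9) and (6.2), eventually

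$$nh(r_{j_*+1}^2)\le C(m+\log_2n).$$

If $m\ge\log_2n$, this contradicts (6.10) for large $\bar\nu$. Suppose then that $m<\log_2n$. By interlacing of roots, the left side of (6.10) is at most

$$\{1+\mathrm o(1)\}\,n\operatorname{tr}\{(\mathbf Y'\mathbf Y)^{-1}\mathbf Y'\mathbf P_X\mathbf Y\}=\{1+\mathrm o(1)\}\|\mathbf X'\mathbf Y\|_F^2/n.$$

Fix $p$, and indicate the number of rows by a subscript. Given $\mathbf Y$, the matrix $\mathbf X_n'\mathbf Y_n$ is a sum of independent symmetric terms. Lévy's inequality and the exponential Markov inequality give

$$\Pr\Big\{\max_{n\le M}\|\mathbf X_n'\mathbf Y_n\|_F^2>\|\mathbf Y_M\|^2v\Big\}\le2\Pr(\chi_{pk}^2>v)\le2\cdot50^{pk/2}e^{-0.49v}.$$

Take $M=\lceil1.01^l\rceil$ and $v=Cp+2.1\log_2M$, with $C$ large. These bounds are summable over both $p$ and $l$. Hence the left side of (6.10) is eventually at most

$$Cm+2.2\log_2n.\tag{6.12}$$

On the other hand, monotonicity and $S(a)<\infty$ imply $a_n=\mathrm O(1/\log n)$. Thus $I_n\ge\{1-\mathrm o(1)\}\log_2n$ by (6.3). Since $\varphi'(x)\le1/2+\mathrm o(1)$ when $m+x=\mathrm o(n)$, we get

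$$\nu_n(m+k-1)\ge nt_n\ge\{2-\mathrm o(1)\}\log_2n.$$

For $2\le i\le k\le m$ we have $i(m+k-i)\ge\frac43(m+k-1)$. Writing $\frac43=\frac65+\frac2{15}$, we see that the right side of (6.10) is at least

$$\{2.4-\mathrm o(1)\}\log_2n+\tfrac2{15}\bar\nu m.$$

For large $\bar\nu$ this exceeds (6.12), which proves (1). $\square$

Corollary 3.4 follows by taking $a_n=(\log n)^{-1-\epsilon}$ with small $\epsilon>0$ in (1), and $a_n=1/\log n$ in (2).

### The proof of Theorem 3.1

Now $\nu_n=2$. The function $g(s)=h^{-1}(2s)-s$ is strictly concave and vanishes at $0$ and $c_0$. Further,

$$g'(0)=1,\qquad s_0=\frac{\sqrt{2c_0(1-c_0)}}{|g'(c_0)|},\qquad nt_n-m=ng(p/n)+\mathrm O(1).$$

Substitution in $I_n=\varphi(nt_n-m)$ gives the following estimates.

(a) If $p\le\sqrt n$, then $nt_n-m=m+\mathrm O(1)$. Hence

$$I_n=\tfrac12(1-\log2)m+\mathrm O(1),\qquad\alpha_n\asymp p^{k/2-1}(2/e)^{p/2}.$$

(b) If $0\le z_n\le\log n$, then $nt_n-m=z_n\sqrt{2nc_0(1-c_0)}+\mathrm O(1+z_n^2)$. Hence

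$$I_n=z_n^2/2+\mathrm o(1),\qquad\alpha_n\asymp(1+z_n)^{k-2}e^{-z_n^2/2}.$$

If $z_n<0$, then $I_n=\mathrm o(1)$.

(c) If $p>\sqrt n$ and $z_n>\log n$, the bound $g(s)\ge cs(c_0-s)$ on $[0,c_0]$ gives

$$I_n\ge cp(c_0-p/n)^2\ge c(\log n)^2.$$

Put $a_n=cp_n^{k/2-1}(2/e)^{p_n/2}$ with $c$ small. This sequence is eventually nonincreasing, and $\log(1/a_n)\asymp p_n$. Thus (L) is equivalent to $S(a)<\infty$.

*Sufficiency.* Assume (L) and (U). Underestimation is excluded by Lemma 6.2(1), and overestimation implies (6.11). By Lemma 6.5(1), (6.11) occurs at only finitely many stages of type (a). By (6.9), (b) and (c), it remains to consider

$$D=\{n:z_n^2\le9\log_2n\}.$$

Since $z_n\to\infty$, we can list $D$ in nondecreasing order of $z_n$. Go through this list, and retain $n$ if $|\log(n/\tilde n)|\ge2/z_{\tilde n}^2$ for every $\tilde n$ already retained. The retained set $J$ satisfies (3.1). Each $n\in D$ can be assigned to some $\tilde n\in J$ with

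$$z_{\tilde n}\le z_n,\qquad|\log(n/\tilde n)|<2/z_{\tilde n}^2.$$

By (6.11), (b) and Lemma 6.2(2), overestimation at a large $n$ assigned to $\tilde n$ implies $E_n(L)$ with $L=z_{\tilde n}^2/2-C$. On $D$ we have $m_n=c_0n\{1+\mathrm O(n^{-1/3})\}$. Hence the points $(n,m_n)$ assigned to $\tilde n$ lie in a rectangle with logarithmic sides at most $3/L$.

By Lemma 6.3, the union of the corresponding events has probability at most $Cz_{\tilde n}^{k-2}e^{-z_{\tilde n}^2/2}$. These bounds are summable by (U). The Borel–Cantelli lemma gives strong consistency.

*Necessity.* By Lemma 6.2(1), it is enough to show that $\Lambda_n>I_n$ infinitely often, almost surely.

Suppose that (L) fails. Apply Lemma 6.5(3) with $L_n=I_n$ at the stages of type (a), and with $L_n=(1-\log2)m_n/2$ elsewhere. The latter levels are at least $c\sqrt n$, so by (6.9) they are exceeded only finitely often. The assertion follows.

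Suppose that $z_n$ does not tend to $+\infty$. By (b), $I_n$ is bounded along a subsequence. Apply Lemma 6.5(2) with a large constant level to a further subsequence whose successive ratios exceed $e$.

Suppose finally that $z_n\to\infty$, but that the series in (U) diverges for some $J$. Its terms with $z_n>\log n$ have a finite sum and may be deleted. Apply Lemma 6.5(2) to the remaining stages with $L_n=z_n^2/2+1$, which exceeds $I_n$ for large $n$.

*The two assertions about* (U). If $\limsup p_n/n<c_0$, then $z_n\ge c\sqrt n$, and the series in (U) converges even when taken over all $n$.

Next let $z_n\to\infty$ and $z_n^2=\zeta_n+\mathrm O(1)$, with $\zeta_n$ nondecreasing. Then $z_n^ke^{-z_n^2/2}$ is within constant factors of a nonincreasing sequence. If $n_1<n_2<\cdots$ satisfies (3.1), it follows that

$$z_{n_i}^{k-2}e^{-z_{n_i}^2/2}\le C\sum_{n_{i-1}<n\le n_i}n^{-1}z_n^ke^{-z_n^2/2}.$$

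Hence (3.2) implies (U). Conversely, the sequence $n_{i+1}=\lceil n_i\exp(4/\zeta_{n_i})\rceil$ satisfies (3.1) when $n_1$ is large. Since $\zeta_n=\mathrm O(n)$,

$$\sum_{n_i\le n<n_{i+1}}n^{-1}z_n^ke^{-z_n^2/2}\le Cz_{n_i}^{k-2}e^{-z_{n_i}^2/2}.$$

Thus (U) implies (3.2). $\square$

For the first sequence in Corollary 3.2, B3 and (U) hold. For the second, B3 and (L) hold. In each case the remaining series, (L) or (3.2), has terms of order

$$\frac1{n\log n\,(\log_2n)^{b-k/2}}.$$

It converges exactly when $b>1+k/2$, which proves the corollary.
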